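# Non-Monotone Strategies and Conjunctive Query Evaluation below the Entropic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known general combinatorial algorithms for conjunctive queries distribute the answers among several tree decompositions. Their exponent is the submodular width of the query. The limit of this approach is the entropic width, which is also a lower bound for (min,+) circuits. Tree decompositions correspond to monotone strategies in hypergraph games, whereas a non-monotone winning strategy need not yield any decomposition within the same resources.

This paper evaluates queries directly along non-monotone strategies, and shows that doing so can break the entropic limit. We define the *submodular marshal width* $\mathit{smw}$, which never exceeds the submodular width. For every fixed full conjunctive query, over relations with at most $N$ weighted tuples, the answers can be enumerated in order of weight with logarithmic delay after $\tilde O(N^{\mathit{smw}})$ preprocessing. The algorithm is deterministic and uses only relational operations, sorting, lookups, and additions and comparisons of weights.

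For every $k\ge1$, we exhibit a query over binary relations with submodular marshal width at most $852k$ and entropic width at least $853k$. On infinitely many databases, every cover of its answers by tree decompositions, and every (min,+) circuit for its minimum-weight problem, has size $\tilde\Omega(N^{853k})$. These lower bounds are unconditional.

**Keywords:** Conjunctive Queries, Hypergraph Games, Tree Projections, Submodular Width, Entropic Width, Ranked Enumeration

## 1. Introduction

We study the exponent with which a fixed conjunctive query can be answered. The results are stated for databases. They apply equally to weighted constraint satisfaction problems with a fixed hypergraph and, for binary relations, to finding and listing colored subgraphs.

### 1.1. Decomposition Methods and Their Limit

A structural method first materializes some auxiliary relations, called views. It then arranges parts of them into an acyclic query, called a tree projection [15], and runs Yannakakis' algorithm [28]. Marx [21] showed that it pays to use different decompositions for different parts of the data. The PANDA algorithm [3] implements this idea in time $\tilde O(N^{\mathit{subw}})$ plus the size of the output, where $\mathit{subw}$ is the submodular width. Recent work reports this as the best known general exponent for combinatorial algorithms [1, 4].

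The submodular width is a maximum over polymatroids, and some polymatroids describe no actual data. Keeping only entropy functions gives the *entropic width* $\mathit{entw}\le\mathit{subw}$. This is a barrier for the whole approach. However the answers are distributed among decompositions, some databases force views of size $N^{\mathit{entw}-\varepsilon}$ [3]. Fan, Koutris, and Zhao [13] proved the same lower bound for (min,+) circuits, the standard model of pure dynamic programming.

It is therefore natural to ask whether a combinatorial algorithm can ever go below the entropic width.

### 1.2. Beyond Tree Decompositions

Our starting point is the work of Greco and Scarcello [17]. They enlarged the known tractable classes by means of greedy strategies, which may be non-monotone but can always be converted into tree projections. They set aside the unrestricted non-monotone strategies of the Robber and Marshal game, for which no such conversion exists in general [6]. It turns out that the conversion is not needed.

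**Example 1.1.** Consider the five-cycle query
$$Q_0:\quad r_1(y,m)\wedge r_2(m,p)\wedge r_3(p,z)\wedge r_4(z,q)\wedge r_5(q,y).$$
Suppose that views on $\{y,q,z\}$, $\{y,m,z\}$, $\{p,z,q\}$ and $\{m,p,q\}$ are available, each containing the projections of all answers. Every tree decomposition has a bag containing $\{q,y,m\}$, $\{y,m,p\}$ or $\{m,p,z\}$, so there is no tree projection.

Nevertheless, a minimum-weight answer can be found in four passes.

1. From the first view, record the best $q$ for each pair $(y,z)$.
2. Extend each tuple $(y,m,z)$ of the second view by this $q$. Among the extended tuples, record the best $y$ for each pair $(m,q)$.
3. From the third view, record the best $z$ for each pair $(p,q)$.
4. Extend each tuple of the fourth view by the recorded $y$ and $z$.

Here "best" refers to the two atoms containing the chosen variable. With consistent tie-breaking, the optimum survives every pass, since otherwise it could be improved by changing one variable. The unusual step is the second, which eliminates $q$ and then uses it again as a key. ◁

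We develop this observation as follows.

▶ We show that any winning strategy of the Marshal supports ranked enumeration after near-linear preprocessing of its views. Different answers may be covered by different strategies (Theorem 3.6).

▶ We define the submodular marshal width, which satisfies $\mathit{smw}\le\mathit{subw}$. Every fixed full conjunctive query admits ranked enumeration with logarithmic delay after $\tilde O(N^{\mathit{smw}})$ preprocessing (Theorem 3.9).

▶ As our main result, we construct graphs $\mathcal H_k$ with $\mathit{smw}(\mathcal H_k)\le852k$ and $\mathit{entw}(\mathcal H_k)\ge853k$ (Theorem 4.1). On graphs, no more than a constant factor can be gained (Fact 3.10).

▶ For these queries, the worst-case preprocessing time is smaller, by a factor $\tilde\Omega(N^k)$, than the worst-case size of any cover by tree decompositions and of any (min,+) circuit (Corollary 5.3).

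**Organization.** Section 2 fixes the notation. Section 3 presents the game and the algorithm, and Section 4 proves the separation. Section 5 derives the lower bounds, while Section 6 gives an explicit plan for the separating queries. Related work and open questions are discussed in Sections 7 and 8.

## 2. Preliminaries

**Hypergraphs and Components.** A hypergraph $\mathcal H=(V,E)$ has a finite non-empty set of nodes, each occurring in some hyperedge. Two nodes are adjacent if some hyperedge contains both. For $X\subseteq V$, an *$[X]$-component* is a maximal connected non-empty subset of $V\setminus X$. As in [17], the *frontier* $\mathrm{Fr}(C)$ of a set $C$ is the union of the hyperedges meeting $C$, and its *border* is $\partial C=\mathrm{Fr}(C)\setminus C$. Two sets *touch* if one meets the frontier of the other.

**Tree Decompositions and Tree Projections.** A tree decomposition $\langle T,\chi\rangle$ assigns a bag $\chi(t)\subseteq V$ to each vertex $t$ of a tree $T$. Every hyperedge must lie in some bag, and the bags containing any given node must form a subtree. A family of subsets of $V$, called *views*, admits a *tree projection* if some tree decomposition has each of its bags inside a view.

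We use three standard facts. The bags meeting a connected set form a subtree. Pairwise intersecting subtrees have a common vertex (the Helly property). The graph joining the nodes that share a bag is chordal.

**Width Measures.** A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all $e\in E$. The submodular width is
$$\mathit{subw}(\mathcal H)=\sup_h\ \min_{\langle T,\chi\rangle}\ \max_{t\in T}\ h(\chi(t)),$$
where $h$ ranges over the edge-dominated polymatroids.

Given finitely valued random variables indexed by $V$, let $\mathrm{Ent}(X)$ be the joint entropy, in bits, of those indexed by $X$. This is a polymatroid. The entropic width $\mathit{entw}(\mathcal H)$ is given by the same formula, with $h$ restricted to edge-dominated positive multiples of such functions.

**Conjunctive Queries.** All queries are *full*, that is, no variable is projected away. After linear-size preprocessing, we may identify the atoms of a query $Q$ with the hyperedges of its hypergraph $\mathcal H_Q$. A database gives each hyperedge $e$ its own relation $R_e$, with at most $N$ tuples, each having a real weight. An *answer* is an assignment $s$ to $V$ with $s|_e\in R_e$ for all $e$. Its weight is the sum of the weights of these tuples.

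The query is fixed, and $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N$. We work on a random access machine that adds and compares weights in constant time.

## 3. Non-Monotone Strategies in Robber and Marshal Games

### 3.1. The Game

We use the Robber and Marshal game [5, 6, 16] with the movement rule of Seymour and Thomas' jump-searching [26]: the new territory of the Robber must touch the old one.

**Definition 3.1.** A *region* of $\mathcal H$ is either $V$ or an $[X]$-component for some $X\subseteq V$. The Robber starts in region $V$. When the Robber is in region $C$, the Marshal plays a view $X\subseteq V$. The *options* of the Robber are the $[X]$-components that meet $\mathrm{Fr}(C)$. The Robber moves to one of them, and is captured if there is none.

A *strategy* $\sigma$ assigns a view to each region that can be reached from $V$ by playing according to $\sigma$. Its *strategy graph* has an arc from each such region to each of the resulting options. The strategy is *winning* if this graph is acyclic. We write $\mathit{views}(\sigma)$ for the set of views it uses.

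If the Marshal can force capture with a given family of views, then there is a winning strategy using only these views. It suffices to play, in each region, a view that forces capture in the fewest moves.

In the game of [6, 17], the Robber may run anywhere outside the intersection of the old and the new view. This includes all the options above, so a Marshal who wins that game also wins ours.

**Example 3.2.** In Example 1.1, the Marshal starts with $\{m,p,q\}$. A Robber in $\{z\}$ is captured by $\{p,z,q\}$. Against $\{y\}$, the Marshal plays $\{y,m,z\}$. The only option is $\{q\}$, where the Robber is captured by $\{y,q,z\}$. The strategy is non-monotone, since the Robber enters a node previously held by the Marshal. ◁

**Fact 3.3.** *If a family of views admits a tree projection, then the Marshal wins with these views.*

**Proof.** Root the corresponding tree decomposition, and let $V_t$ be the union of the bags in the subtree rooted at $t$. Starting at the root, the Marshal maintains a vertex $t$ with $\mathrm{Fr}(C)\subseteq V_t$ and plays a view containing $\chi(t)$. Any option $C'$ is connected, avoids $\chi(t)$, and meets $V_t$. Hence all bags meeting $C'$ lie in the subtree of one child $t'$ of $t$, and $\mathrm{Fr}(C')\subseteq V_{t'}$. At a leaf there is no option. □

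### 3.2. Answering Queries along Strategies

Fix linear orders on the variables and on the values. Order the answers by weight, breaking ties lexicographically, and denote this total order by $\prec$.

For a region $C$, a *$C$-tuple* is an assignment to $\mathrm{Fr}(C)$ that satisfies every atom meeting $C$. Its weight is the sum over these atoms only. We order $C$-tuples by weight and then lexicographically as well. If $s$ is an answer and $t$ is a $C$-tuple agreeing with $s$ on $\partial C$, then $s[t]$ denotes $s$ overwritten by $t$.

**Lemma 3.4.** *The assignment $s[t]$ is an answer. Moreover, $s[t]$ compares with $s$ in the same way as $t$ compares with $s|_{\mathrm{Fr}(C)}$.*

**Proof.** An atom meeting $C$ lies in $\mathrm{Fr}(C)$ and is satisfied by $t$. Every other atom receives the same tuple under $s$ and $s[t]$. Thus $s[t]$ is an answer, and the two comparisons involve the same difference of weights. They also involve the same first differing variable, because $s$ and $s[t]$ differ only in $C$. □

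Let $\sigma$ be a winning strategy, and suppose that a relation $W_X$ is given for every $X\in\mathit{views}(\sigma)$. We say that $\sigma$ *covers* an answer $s$ if $s|_X\in W_X$ for all these $X$.

For each region $C$ of $\sigma$ we build a table $L^\sigma_C$ of distinct $C$-tuples. The table is divided into *groups* according to the values on $\partial C$, and each group is sorted by $\prec$. In particular, $L^\sigma_V$ consists of answers and has at most one group.

The tables are built starting from the sinks of the strategy graph. Let $X=\sigma(C)$, with options $C_1,\dots,C_j$. The options are pairwise disjoint, and
$$\partial C_i\subseteq X\quad(1\le i\le j),\qquad \mathrm{Fr}(C)\subseteq X\cup C_1\cup\dots\cup C_j.$$
Each tuple $u\in W_X$ is processed as follows.

(i) For each $i$, find the group of $u|_{\partial C_i}$ in $L^\sigma_{C_i}$. Discard $u$ if there is no such group.

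(ii) Extend $u$ to each $C_i$ by the first tuple of that group.

(iii) Restrict the result to $\mathrm{Fr}(C)$. Add it to $L^\sigma_C$ if it satisfies every atom meeting $C$.

Note that $|L^\sigma_C|\le|W_X|$. The tables may miss most partial answers, but they retain the following information.

**Lemma 3.5.** *If $\sigma$ covers an answer $s$, then at least one of the following holds:*

*(1) $s$ is the first tuple of $L^\sigma_V$;*

*(2) for some region $C$ of $\sigma$, the tuple $s|_{\mathrm{Fr}(C)}$ occurs in $L^\sigma_C$ and is not the first of its group.*

**Proof.** Assume that (2) fails. We show, by induction from the sinks, that $s|_{\mathrm{Fr}(C)}$ occurs in $L^\sigma_C$ for every region $C$ of $\sigma$. By the assumption, it is then the first of its group.

Let $X=\sigma(C)$ and consider $u=s|_X\in W_X$. For each option $C_i$, the induction hypothesis says that the group of $u|_{\partial C_i}$ starts with $s|_{\mathrm{Fr}(C_i)}$. Hence step (ii) extends $u$ by the values of $s$, and step (iii) adds $s|_{\mathrm{Fr}(C)}$. Taking $C=V$ gives (1). □

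**Theorem 3.6.** *Let $\Sigma$ be a set of winning strategies on $\mathcal H_Q$, whose views are given as relations with at most $r$ tuples each. Suppose that every answer is covered by some $\sigma\in\Sigma$. Then the answers can be enumerated in the order $\prec$, without repetitions, with $O((N+r)\log(N+r))$ preprocessing time and $O(\log(N+r))$ delay.*

**Proof.** There is a constant number of tables $L^\sigma_C$. Using sorting and search trees, they can be built and indexed within the stated time.

We maintain a set $P$ of answers in a balanced search tree ordered by $\prec$. Initially, $P$ contains the first tuple of each non-empty table $L^\sigma_V$. While $P$ is non-empty, we remove and output its least element $s$. Then, for every table $L^\sigma_C$ in which $s|_{\mathrm{Fr}(C)}$ occurs and has an immediate successor $t$ in its group, we insert $s[t]$ into $P$, unless it is already there.

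By Lemma 3.4, each inserted assignment is an answer greater than $s$. The output is therefore strictly increasing, and the process terminates. Since $|P|\le N^{|E|}$, each iteration takes $O(\log(N+r))$ time.

Suppose that some answer is never output, and let $s$ be the least such answer. Choose $\sigma\in\Sigma$ covering $s$. As $s$ was not in $P$ initially, case (2) of Lemma 3.5 holds for some $C$. Let $t$ immediately precede $s|_{\mathrm{Fr}(C)}$ in its group. By Lemma 3.4, $s'=s[t]$ is an answer with $s'\prec s$, so $s'$ is output. Since $s'|_{\mathrm{Fr}(C)}=t$, that iteration puts $s$ into $P$, a contradiction. □

The answer $s'$ in this proof need not be covered by the same strategy as $s$. This is why all strategies share one set $P$. The size of $P$ may grow by a constant with each output.

### 3.3. Submodular Marshal Width

It remains to compute the views from the database.

**Definition 3.7.** The *submodular marshal width* of $\mathcal H$ is
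$$\mathit{smw}(\mathcal H)=\sup_h\ \min_\sigma\ \max_{X\in\mathit{views}(\sigma)}h(X),$$
where $h$ ranges over the edge-dominated polymatroids and $\sigma$ over all winning strategies on $\mathcal H$.

By Fact 3.3, $\mathit{smw}(\mathcal H)\le\mathit{subw}(\mathcal H)$. Also, $\mathit{smw}(\mathcal H)\ge1$, as witnessed by the polymatroid with value 1 on all non-empty sets.

We use the following special case of the main algorithmic result on PANDA.

**Theorem 3.8** (Abo Khamis, Ngo, and Suciu [3, Theorem 1.7]). *Let $\mathcal B$ be a family of sets of variables, and let $w\ge1$. Suppose that $\min_{X\in\mathcal B}h(X)\le w$ for every edge-dominated polymatroid $h$. Then one can compute, in time $\tilde O(N^w)$, relations $(W_X)_{X\in\mathcal B}$ such that every answer $s$ satisfies $s|_X\in W_X$ for some $X\in\mathcal B$.*

**Theorem 3.9.** *For every fixed full conjunctive query $Q$, the answers can be enumerated in order of weight with $O(\log N)$ delay, after $\tilde O(N^{\mathit{smw}(\mathcal H_Q)})$ preprocessing time.*

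**Proof.** We apply the selector argument of [3] to strategies. Let $w=\mathit{smw}(\mathcal H_Q)$, and let $\Sigma$ be the finite set of all winning strategies. A *selector* is a family obtained by choosing one view from each $\sigma\in\Sigma$.

For every edge-dominated polymatroid $h$, some strategy has $h(X)\le w$ for all its views. Hence every selector satisfies the hypothesis of Theorem 3.8. Apply that theorem to each selector, and let $W_X$ be the union of all relations obtained for $X$. This takes $\tilde O(N^w)$ time.

Suppose that an answer $s$ is covered by no strategy. Then each $\sigma$ has a view $X$ with $s|_X\notin W_X$. These views form a selector for which the conclusion of Theorem 3.8 fails, a contradiction. Thus Theorem 3.6 applies. □

In particular, deciding whether an answer exists and finding one of minimum weight both take $\tilde O(N^{\mathit{smw}})$ time. For bounded arity, the possible gain in the exponent is limited to a constant factor.

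**Fact 3.10.** *If all hyperedges have at most $\rho$ nodes, then $\mathit{subw}(\mathcal H)\le\rho\cdot\mathit{smw}(\mathcal H)$.*

**Proof.** Let $\tau$ be the treewidth of $\mathcal H$, so that $\mathit{subw}(\mathcal H)\le\tau+1$. By [26], there is a family of pairwise touching connected sets such that no set of at most $\tau$ nodes meets them all. Against views with at most $\tau$ nodes, the Robber survives by always moving to a component that contains a member of this family. The polymatroid $h(X)=|X|/\rho$ therefore gives $\mathit{smw}(\mathcal H)\ge(\tau+1)/\rho$. □

## 4. Below the Entropic Width

This section proves the main result.

**Theorem 4.1.** *For every integer $k\ge1$, there is a graph $\mathcal H_k$ such that*
$$\mathit{smw}(\mathcal H_k)\le852k\qquad\text{and}\qquad\mathit{entw}(\mathcal H_k)\ge853k.$$

The construction is guided by Ingleton's inequality [18], in which we abbreviate sets by juxtaposition:
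$$f(yab)+f(zab)+f(yz)+f(a)+f(b)\ \le\ f(ya)+f(za)+f(yb)+f(zb)+f(ab).$$
Entropy functions can violate it. However, if the first two terms are replaced by $f(yzab)+f(ab)$, the inequality holds for every polymatroid. We design a graph in which a cheap tree decomposition has to pay for one of the five terms on the left, while the strategy of Example 3.2 performs this replacement.

### 4.1. The Skeleton

The *skeleton* $G$ has the eleven nodes
$$U=\{y,m,p,z,q,\ell,a,b,o_0,o_1,o_2\}.$$
Set $A_0=\{a,b\}$, $A_1=\{y,z,b\}$ and $A_2=\{y,z,a\}$. The edges of $G$ are:

- the cycle $y,m,p,z,q,y$ and the edge $y\ell$;
- the edge $ab$, and all edges between $\{a,b\}$ and $\{y,m,p,z,q,\ell\}$;
- for each $i$, the edges from $o_i$ to all other nodes outside $A_i$.

We write $O=\{o_0,o_1,o_2\}$ and $S=O\cup\{a,b\}$.

**Lemma 4.2.** *The Marshal wins on $G$ with each of the families*
$$\mathcal F_i=\{U\setminus A_i,\ U\setminus\{o_i\}\}\qquad(i=0,1,2),$$
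$$\mathcal F_*=\{S\cup\{m,p,q\},\ S\cup\{p,z,q\},\ S\cup\{y,m,z\},\ S\cup\{y,q,z\},\ S\cup\{y,\ell\}\}.$$

**Proof.** Since $o_i$ has no neighbor in $A_i$, the two sets in $\mathcal F_i$ are the bags of a tree decomposition, and Fact 3.3 applies.

With $\mathcal F_*$, the Marshal starts with $S\cup\{m,p,q\}$, leaving the options $\{z\}$ and $\{y,\ell\}$. In $\{z\}$, the Robber is captured by $S\cup\{p,z,q\}$.

Against $\{y,\ell\}$, whose frontier is $S\cup\{y,\ell,m,q\}$, the Marshal plays $S\cup\{y,m,z\}$. The components are $\{p\}$, $\{q\}$ and $\{\ell\}$, and only the last two are options. There the Robber is captured by $S\cup\{y,q,z\}$ and $S\cup\{y,\ell\}$, respectively. □

**Lemma 4.3.** *Every tree decomposition of $G$ has a bag containing one of the seven sets*
$$U\setminus A_0,\quad U\setminus A_1,\quad U\setminus A_2,\quad S\cup\{\ell,m,q\},\quad S\cup\{y,m,p\},\quad S\cup\{y,m,q\},\quad S\cup\{m,p,z\}.$$

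**Proof.** Since $O$ is a clique, the bags containing it form a non-empty subtree $T_O$. Call a node *present* if it occurs in a bag of $T_O$, and *absent* otherwise. The Helly property gives:

(a) If some present nodes pairwise share bags, then one bag contains all of them together with $O$.

Let $C$ be a connected component of the subgraph induced by the absent nodes. We claim:

(b) $C\subseteq A_i$ for some $i$, and some bag contains $O\cup\partial C$.

Indeed, the bags meeting $C$ form a subtree $T_C$ disjoint from $T_O$. Let $t$ be the vertex of $T_O$ closest to $T_C$, and let $t'$ be the next vertex towards $T_C$. Some $o_i$ belongs to $\chi(t)\setminus\chi(t')$, and hence occurs in no bag of $T_C$. Thus $o_i$ has no neighbor in $C$, which gives $C\subseteq A_i$. Every node of $\partial C$ is present and occurs in a bag of $T_C$, so it belongs to $\chi(t)$. This proves (b).

Suppose first that $a$ or $b$ is absent, and let $C\subseteq A_i$ be its component. Each of $a,b$ is adjacent to all other nodes of $U\setminus O$. Hence $O\cup\partial C=U\setminus C\supseteq U\setminus A_i$, and we are done by (b).

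We may thus assume that $a$ and $b$ are present. By (b), only $y$ and $z$ can be absent. They are not adjacent, so each absent node is a component on its own. If $y$ is absent, then some bag contains $O\cup\partial\{y\}=S\cup\{\ell,m,q\}$.

Finally, assume that all nodes other than $z$ are present. If $y$ and $p$ share a bag, then (a) gives $S\cup\{y,m,p\}$. If $m$ and $q$ share a bag, then (a) gives $S\cup\{y,m,q\}$.

Suppose that neither pair shares a bag. Then $p$ and $q$ share no bag either, for otherwise $y,m,p,q$ would be a chordless cycle in a chordal graph. Since $p,q\in\partial\{z\}$, claim (b) shows that $z$ is present. The only remaining possible chords of the five-cycle are $mz$ and $yz$, and $yz$ alone would leave the chordless cycle $y,m,p,z$. Hence $m$ and $z$ share a bag, and (a) gives $S\cup\{m,p,z\}$. □

### 4.2. Marshal vs Tree Decompositions

Let $I=\{y,z,a,b\}$, and assign the following numbers to the nodes of the skeleton.

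| $v$ | $y,z$ | $p,q$ | $a,b$ | $m,\ell$ | $o_0,o_1,o_2$ |
|---|---|---|---|---|---|
| $d(v)$ | 0 | 24 | 60 | 96 | 171 |

For $X\subseteq U$, put $d(X)=\sum_{v\in X}d(v)$. Then $d(U)=873$ and $d(S)=633$.

The graph $\mathcal H_k$ is built in three steps.

1. For each $v\in U$, create a *class* $K_v$ consisting of the endpoints of $d(v)k$ new disjoint edges, called *padding edges*.
2. For each $j=1,\dots,75k$, add a *gadget* with four new nodes $y_j\in K_y$, $z_j\in K_z$, $a_j\in K_a$, $b_j\in K_b$ and the five edges $y_ja_j$, $z_ja_j$, $y_jb_j$, $z_jb_j$, $a_jb_j$.
3. Call two distinct nodes *linked* if their classes are equal or correspond to adjacent nodes of $G$. For each linked pair, add $3\cdot853k$ new nodes, called *connectors*, adjacent to exactly the two nodes of the pair.

Connectors belong to no class. Every padding edge and every gadget edge joins a linked pair. For $X\subseteq U$, we write $K(X)=\bigcup_{v\in X}K_v$.

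**Lemma 4.4.** *Suppose that the Marshal wins on $G$ with a family $\mathcal F$. Then the Marshal wins on $\mathcal H_k$ with the views $K(X)$, for $X\in\mathcal F$, together with the views $\mathrm{Fr}(\{x\})$, for all connectors $x$.*

**Proof.** For a region $C$ of $G$, let $\hat C$ consist of $K(C)$ and all connectors with a neighbor in $K(C)$. Both neighbors of such a connector lie in $K(\mathrm{Fr}(C))$, and we have
$$\mathrm{Fr}(\hat C)\subseteq\hat C\cup K(\partial C).$$
Moreover, $\hat C$ is connected through its connectors. Therefore the $[K(X)]$-components of $\mathcal H_k$ are the sets $\hat C$, where $C$ is an $[X]$-component of $G$, and the single connectors with both neighbors in $K(X)$.

Next, if $\hat C'$ meets $\mathrm{Fr}(\hat C)$, then $C'$ meets $\mathrm{Fr}(C)$. This is immediate when the common node belongs to a class. When it is a connector, it has a neighbor in $K(C')$, and both its neighbors lie in $K(\mathrm{Fr}(C))$.

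The game on $\mathcal H_k$ starts in $\hat U$. In region $\hat C$, the Marshal plays $K(X)$, where $X$ is the view prescribed for $C$ on $G$. By the above, every move of the Robber either corresponds to a legal move on $G$ or leads to a single connector $x$. In the latter case, the view $\mathrm{Fr}(\{x\})$ captures the Robber. □

**Lemma 4.5.** $\mathit{smw}(\mathcal H_k)\le852k$.

**Proof.** Let $h$ be an edge-dominated polymatroid. For $J\subseteq I$, define
$$f(J)=\tfrac1k\,h\big(\{v_j\mid v\in J,\ 1\le j\le75k\}\big).$$
Then $f$ is a polymatroid. By subadditivity, each of $f(ya)$, $f(za)$, $f(yb)$, $f(zb)$ and $f(ab)$ is at most 75. Consequently, $f(I)\le f(ya)+f(zb)\le150$. Subadditivity also gives
$$h(K(X))\le k\,\big(d(X)+f(X\cap I)\big)\qquad\text{for all }X\subseteq U.$$
For a connector $x$, we have $h(\mathrm{Fr}(\{x\}))\le2$. By Lemmas 4.2 and 4.4, it suffices to show that one of the four families satisfies $d(X)+f(X\cap I)\le852$ for all its members $X$.

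The sets $U\setminus\{o_i\}$ always satisfy this bound, because $702+150=852$. For $U\setminus A_0$, $U\setminus A_1$ and $U\setminus A_2$, the quantity to be bounded is, respectively,
$$753+f(yz),\qquad813+f(a),\qquad813+f(b).$$
Thus one of $\mathcal F_0,\mathcal F_1,\mathcal F_2$ works unless $f(yz)>99$, $f(a)>39$ and $f(b)>39$.

In the remaining case, three applications of submodularity give
$$
\begin{aligned}
f(I)&\le f(yza)+f(yzb)-f(yz)\\
&\le\big(f(ya)+f(za)-f(a)\big)+\big(f(yb)+f(zb)-f(b)\big)-f(yz)\\
&<300-39-39-99=123.
\end{aligned}
$$
The family $\mathcal F_*$ now works, as the following table shows.

| $X$ | $d(X)$ | bound on $f(X\cap I)$ | sum |
|---|---|---|---|
| $S\cup\{m,p,q\}$ | 777 | 75 | 852 |
| $S\cup\{p,z,q\}$ | 681 | 123 | 804 |
| $S\cup\{y,m,z\}$ | 729 | 123 | 852 |
| $S\cup\{y,q,z\}$ | 657 | 123 | 780 |
| $S\cup\{y,\ell\}$ | 729 | 123 | 852 |

□

**Lemma 4.6.** *There are random variables on the nodes of $\mathcal H_k$, with finite support and rational probabilities, such that $h=\mathrm{Ent}/3$ is edge-dominated and every tree decomposition of $\mathcal H_k$ has a bag $B$ with $h(B)\ge853k$.*

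**Proof.** We use a classical distribution that violates Ingleton's inequality (see [22]). Let $y,z$ be independent uniform bits, and put $a=\min(y,z)$ and $b=\max(y,z)$. Let $g$ be the entropy function of these four variables.

Each of the pairs $ya$, $za$, $yb$, $zb$, $ab$ takes three values, with probabilities $\frac12,\frac14,\frac14$, and so has entropy $\frac32$. Since $y+z=a+b$, we have $g(yab)=g(zab)=g(yz)=2$. Finally, $3^5<2^8$ gives
$$g(a)=g(b)=2-\tfrac34\log_23>\tfrac45.$$

Make the following choices independently.

- Each gadget receives two independent copies of the above distribution.
- The endpoints of each padding edge receive two uniform bits and one uniform bit, respectively.
- Each connector receives one uniform bit.

Gadget edges and padding edges have entropy 3. Every node in a class has entropy at most 2, so the edges at connectors have entropy at most 3. Hence $h$ is edge-dominated. By independence,
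$$h(K(X))=k\,\big(d(X)+50\,g(X\cap I)\big)\qquad\text{for all }X\subseteq U.$$

Let $\langle T,\chi\rangle$ be a tree decomposition of $\mathcal H_k$. Suppose that some linked pair shares no bag. Then every connector of this pair occurs in all bags on the path between the subtrees of the two nodes. Any such bag $B$ has $h(B)\ge853k$.

Otherwise, by the Helly property, $K_v\cup K_{v'}$ lies in a bag for every edge $vv'$ of $G$. The bags containing all of $K_v$ form a subtree. Thus $\chi'(t)=\{v\mid K_v\subseteq\chi(t)\}$ defines a tree decomposition of $G$. By Lemma 4.3, some bag of $\chi$ contains $K(X)$ for one of the following sets $X$.

| $X$ | $d(X)$ | $X\cap I$ | $50\,g(X\cap I)$ |
|---|---|---|---|
| $U\setminus A_0$ | 753 | $yz$ | 100 |
| $U\setminus A_1$ or $U\setminus A_2$ | 813 | $a$ or $b$ | more than 40 |
| $S\cup\{\ell,m,q\}$ | 849 | $ab$ | 75 |
| $S\cup\{y,m,p\}$ or $S\cup\{y,m,q\}$ | 753 | $yab$ | 100 |
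| $S\cup\{m,p,z\}$ | 753 | $zab$ | 100 |

In every case $h(K(X))\ge853k$. □

Lemmas 4.5 and 4.6 prove Theorem 4.1.

## 5. Applications

Let $Q_k$ be the query with one binary atom, with its own relation symbol, for each edge of $\mathcal H_k=(V,E)$. We now turn Lemma 4.6 into size lower bounds. The arguments follow the ideas of [3, 11, 13] and are included for completeness.

### 5.1. Covers by Tree Decompositions

Let $n$ be a multiple of the denominators of the probabilities in Lemma 4.6, and put $N=2^{3n}$. Let $\Gamma$ be the set of sequences of $n$ joint outcomes in which each outcome occurs with exactly its expected frequency. Such a sequence assigns a string of length $n$ to each node. The database $\mathrm{DB}_N$ takes $R_e$ to be the projection of $\Gamma$ on $e$. In particular, every member of $\Gamma$ is an answer.

The permutations of the $n$ positions act transitively on $\Gamma$. Hence the projection of $\Gamma$ on a set $X$ is a single orbit, and all its tuples have the same number of preimages. The size of this orbit is a multinomial coefficient. By the standard estimate, it lies between $2^{n\mathrm{Ent}(X)}/n^{O(1)}$ and $2^{n\mathrm{Ent}(X)}$.

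It follows that $|R_e|\le N$ for all $e$. Moreover, for $s$ uniform in $\Gamma$ and any fixed tuple $t$,
$$\Pr[\,s|_X=t\,]=\tilde O(N^{-853k})\qquad\text{whenever }h(X)\ge853k.\tag{1}$$

A *decomposition cover* is a family of relations $(W_X)_{X\subseteq V}$ with the following property: for every answer $s$, there is a tree decomposition all of whose bags $B$ satisfy $s|_B\in W_B$. Its size is its total number of tuples. The bag relations computed by a tree projection method, or by PANDA, form such a cover.

**Theorem 5.1.** *Every decomposition cover for $Q_k$ on $\mathrm{DB}_N$ has size $\tilde\Omega(N^{853k})$.*

**Proof.** By Lemma 4.6, each $s\in\Gamma$ extends a tuple of some $W_B$ with $h(B)\ge853k$. By (1), each such tuple accounts for an $\tilde O(N^{-853k})$ fraction of $\Gamma$. □

### 5.2. Circuits

A *circuit* has an input for each pair $(e,t)$ with $t\in R_e$, and binary gates of two kinds, $\oplus$ and $\otimes$. Each gate generates a set of monomials. An input generates itself, a $\oplus$-gate takes the union, and a $\otimes$-gate takes all pairwise products.

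For an answer $s$, let $\mu(s)=\prod_{e\in E}(e,s|_e)$. A circuit *represents* the answers if the monomials of degree $|E|$ generated at its output are exactly the monomials $\mu(s)$. This includes circuits for the provenance polynomial. It also includes factorized representations [24] of the answers, when each answer is written as its list of input tuple identifiers.

It further includes every (min,+) circuit, with $\oplus=\min$ and $\otimes=+$, that computes the minimum weight of an answer for all non-negative weights on the given database (cf. [19]). To see this, take a generated monomial, and give weight 0 to its inputs and weight 1 to all others. The minimum is 0, so the monomial is divisible by some $\mu(s)$. If its degree is $|E|$, it equals $\mu(s)$. Conversely, give weight 1 to the inputs of $\mu(s)$ and weight $|E|+1$ to all others. Some generated monomial has weight $|E|$, and it can only be $\mu(s)$.

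**Theorem 5.2.** *Every circuit representing the answers of $Q_k$ on $\mathrm{DB}_N$ has size $\tilde\Omega(N^{853k})$.*

**Proof.** For each $s\in\Gamma$, fix a derivation tree of $\mu(s)$. Its leaves correspond bijectively to $E$. For $F\subseteq E$, let $\beta(F)$ be the set of nodes incident both with $F$ and with $E\setminus F$.

Suppose that a gate occurs in the derivations for $s$ and $s'$ with the same set $F$ of edges below it. Exchanging the two subderivations generates a monomial of degree $|E|$ that follows $s$ on $F$ and $s'$ on $E\setminus F$. This monomial belongs to an answer, so $s$ and $s'$ agree on $\beta(F)$.

Now suppress the $\oplus$-gates in the derivation for $s$. Give the leaf of $e$ the bag $e$. Give a $\otimes$-gate the bag $\beta(F_1)\cup\beta(F_2)$, where $F_1,F_2$ are the edge sets below its two inputs. A node then occurs exactly in the minimal subtree connecting the leaves of its edges, so we obtain a tree decomposition. By Lemma 4.6, it has a bag $B$ with $h(B)\ge853k$. Since $h$ is edge-dominated, $B$ belongs to a $\otimes$-gate $\gamma$.

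Charge $s$ to the corresponding triple $(\gamma,F_1,F_2)$. By the exchange argument, applied to the two inputs of $\gamma$, all answers charged to one triple agree on $B$. By (1), $\tilde\Omega(N^{853k})$ triples are needed. Each gate belongs to at most $3^{|E|}$ triples. □

**Corollary 5.3.** *For every $k\ge1$, the self-join-free query $Q_k$ over binary relations admits ranked enumeration with $O(\log N)$ delay after $\tilde O(N^{852k})$ preprocessing. Yet, for infinitely many $N$, there is a database on which all its decomposition covers and all (min,+) circuits for its minimum-weight problem have size $\tilde\Omega(N^{853k})$.*

The algorithm escapes Theorem 5.2 because, in a non-monotone move, a value selected by comparing weights becomes the key of a later lookup. The wiring of a circuit cannot depend on the weights.

## 6. From Theory to Practice

For $Q_k$, the views can be computed without PANDA. Put $M=N^k$, and let $\bar y,\bar z,\bar a,\bar b$ denote the tuples of values of the corresponding gadget nodes. Taking Cartesian products over the gadgets gives five relations on pairs of these tuples, each of size at most $M^{75}$.

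1. Call $\bar a$ *heavy* if it is paired with more than $M^{36}$ values $\bar z$, and likewise for $\bar b$. There are at most $M^{39}$ heavy values of each kind.
2. Compute by a join the triples $(\bar y,\bar z,\bar a)$ in which $\bar a$ is not heavy, and likewise for $\bar b$. There are at most $M^{111}$ triples of each kind.
3. Call $(\bar y,\bar z)$ *heavy* if it occurs in more than $M^{12}$ triples of the first kind. There are at most $M^{99}$ heavy pairs.
4. Join the two sets of triples on the remaining pairs. This gives at most $M^{123}$ quadruples.

Answers with a heavy pair, a heavy $\bar a$, or a heavy $\bar b$ are covered by means of $\mathcal F_0$, $\mathcal F_1$ and $\mathcal F_2$, respectively. All others are covered by means of $\mathcal F_*$. Each view $K(X)$ is a product of padding relations and projections of the relations just described. By the calculations of Lemma 4.5, it has at most $M^{852}$ tuples. Each connector view is a join of two input relations. Theorem 3.6 thus gives preprocessing time $O(N^{852k}\log N)$.

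These queries are far too large to be of practical use, and the constants have not been optimized. The evaluation step itself is simple, however. It consists of key joins and grouped minima, and Example 1.1 shows that it already applies to five variables when suitable views are stored.

## 7. Related Literature

The Robber and Marshal game is due to Gottlob, Leone, and Scarcello [16]. Adler [5, 6] showed that its non-monotone version is stronger, and studied it on pairs of hypergraphs. Greco and Scarcello [17] obtained algorithms from non-monotone greedy strategies by first making them monotone. By Theorem 4.1, no such conversion can preserve the cost of our strategies.

Submodular width was introduced in [21], and was used for enumeration by Berkholz and Schweikardt [7]. Conditional evidence for its optimality on particular queries was given by Fan, Koutris, and Zhao [12] and by Bringmann and Gorbachev [9]. Recent papers separate the submodular width, the entropic width and several related measures [10, 20]. Theorem 4.1 differs from a comparison between classes of polymatroids: the smaller quantity ranges over all polymatroids, and it is the exponent of an algorithm.

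Algebraic techniques such as fast matrix multiplication can beat the submodular width [2]. Our algorithm uses none of them. Nakos, Ngo, and Panayi [23] go below it for listing even cycles in undirected graphs, where all atoms refer to one symmetric relation. The relations of $Q_k$ are arbitrary and independent of each other.

The circuit lower bound closest to this paper is [13]. Lower bounds for factorized representations appear in [8, 25], and the latter derives them from pursuit games. Ranked enumeration by sorted lists and a priority queue is a standard technique, for which see [27]. The additional point in Theorem 3.6 is that the lists need not form a decomposition or contain all partial answers. Relationships between marshal games and generalized hypertree width are surveyed in [14].

## 8. Conclusion and Future Work

Non-monotone strategies give a general evaluation method whose exponent is never above the submodular width. For some graph queries, this exponent is below the entropic width by an arbitrarily large additive amount. Hence tree decompositions, even when chosen separately for each answer, do not capture the full power of combinatorial query evaluation.

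Several questions remain. On graphs, the supremum of $\mathit{entw}/\mathit{smw}$ lies between $853/852$ and $2$, and we do not know whether it is finite on general hypergraphs. We also do not know whether $\mathit{smw}\le\mathit{entw}$ always holds, or how small a separating query can be. Finally, the method relies on selecting a best extension, so it does not count answers. It would be interesting to know whether non-monotone strategies can speed up counting as well.
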